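# A CLASSIFICATION OF THE REGULAR STRONGLY PROPER OPTIMUMS OF LIPSCHITZ MULTIOBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a multiobjective program is strongly proper when a positive isomorphism turns its value into a minimum. We consider Lipschitz programs on a bounded open subset of $\mathbb R^k$, with values in a separable infinite-dimensional Banach space $Y$ ordered by a closed normal cone. We determine all the sets which can consist of regular strongly proper optimums, regularity being a rank condition on finitely many objectives. If $Y$ fails the Radon–Nikodým property, every set is possible. Otherwise the possible sets are described by pure unrectifiability and a flatness condition, and their largest Hausdorff dimension is $\min\{k,\dim Y''/Y\}$. The same sets are those on which nondegenerate smooth optimums can always be made strongly proper by an arbitrarily small Lipschitz perturbation that leaves finitely many given objectives unchanged.

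**Key Words**

Multiobjective Programming; Ideal Point; Strongly Proper Optimum; Radon–Nikodým Property; Quasi-reflexive Space; Purely Unrectifiable Set.

## INTRODUCTION.

We study the multiobjective program

$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D\end{array}\right\},$$

whose objective takes values in an ordered Banach space $Y$. Its solutions are minimal and, as a rule, are not minimums. Since duality and sensitivity are much simpler for minimums, Balbás, Jiménez Guerra and Núñez [5] asked when a positive isomorphism can turn a minimal value into a minimum. When this happens, they call the solution a strongly proper optimum and its value an ideal point. They gave a dual criterion, observed that such optimums are scarce, and therefore approximated efficient values by ideal points lying outside $f(D)$.

Ideal points were studied further in [4] and [10], and there are density theorems for other kinds of proper efficiency (see [8] and [12]). In finite dimension the strongly proper values are vertices of a convex set, so they are countable (see [3], and [18] for the finer structure of singular points). To our knowledge, the possible sets of strongly proper optimums of Lipschitz programs have not been described in infinite dimension.

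We describe them under the following assumptions. The set $D\subset\mathbb R^k$ is bounded and open, $Y$ is separable and infinite-dimensional, its cone is closed and normal, and $f$ is Lipschitz. We consider regular points, that is, points at which finitely many scalar objectives are differentiable with Jacobian of rank $k$. Theorem 13 states that a set $A\subset D$ consists of regular strongly proper optimums of some such program exactly in the following cases.

| Space $Y$ | Condition on $A$ |
|---|---|
| Reflexive | $A$ is countable |
| $0<d=\dim Y''/Y<k$ | $A$ lies in a purely unrectifiable Borel set and, for each $\varepsilon>0$, in countably many $d$-dimensional $\varepsilon$-Lipschitz graphs |
| With the Radon–Nikodým property, $\dim Y''/Y\ge k$ | $A$ lies in a purely unrectifiable Borel set |
| Without the Radon–Nikodým property | None |

The answer does not depend on the cone. The scarcity observed in [5], understood as Lebesgue measure zero, is equivalent to the Radon–Nikodým property, and understood as countability it is equivalent to reflexivity (Corollary 14). Moreover, for each set in the table, a single perturbation of arbitrarily small Lipschitz norm makes strongly proper all the optimums in that set which are nondegenerate with respect to a given finite family of objectives.

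The first section proves the necessary conditions, and the second reduces sufficiency to a question in which the order does not appear. The third and fourth sections contain the two constructions, and the last one gathers the results. Lemma 6 uses a dichotomy of the kind found in [9] and [13]. The fourth section uses the width functions of Alberti, Csörnyei and Preiss [1], in the form given in [15], and a theorem of Máthé quoted there as unpublished, of which we include a proof.

## PRELIMINARIES AND NOTATIONS.

Throughout, $Y$ is a separable infinite-dimensional real Banach space ordered by a closed convex normal cone $Y_+$. By Krein's theorem [17], $Y'=Y'_+-Y'_+$. We fix increasing finite-dimensional subspaces $Y_n$ ($n\ge1$) with dense union, and a non-empty bounded open set $D\subset\mathbb R^k$. We put

$$d=\min\{k,\dim Y''/Y\}.$$

Given $f:D\to Y$, a point $x$ is a *strongly proper optimum* of $f$ if there is a positive topological isomorphism $T$ of $Y$ onto a space ordered by a pointed closed convex cone, such that $Tf(x)\le Tf(z)$ for all $z\in D$ ([5], Lemma 7 and Definition 8). This means that $Y_+$ and $f(D)-f(x)$ generate a pointed closed convex cone. By the Hahn–Banach theorem, it holds if and only if

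$$N_x(f)=\{y'\in Y'_+:\ y'f(x)\le y'f(z)\text{ for all }z\in D\}$$

separates the points of $Y$ (compare [5], Theorem 9). The same definition applies to any feasible set.

The space $Y$ has the Radon–Nikodým property (RNP) if and only if every operator $L^1[0,1]\to Y$ is representable. This is also equivalent to the almost everywhere differentiability of all Lipschitz curves in $Y$ (see [7] and [11]).

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure on $\mathbb R$, and $\mathcal H^1$ for length. A subset of $\mathbb R^k$ is *purely unrectifiable* if it meets every Lipschitz curve in a set of length zero. We call a set *negligible* if it lies in a purely unrectifiable Borel set. For $k=1$ these are the Lebesgue null sets.

Smooth means $C^\infty$. We use the following standard *smoothing*. Let $h$ be a Lipschitz map from $\mathbb R^k$ to a Banach space, locally $\kappa$-Lipschitz in a bounded open set $\Omega$, and let $\varepsilon>0$. Then there is $\tilde h$, smooth in $\Omega$, with

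$$\|D\tilde h\|\le\kappa+\varepsilon\ \text{ in }\Omega,\qquad \|\tilde h-h\|\le\varepsilon\operatorname{dist}(\cdot,\mathbb R^k\setminus\Omega),\qquad \operatorname{Lip}\tilde h\le\max\{\operatorname{Lip}h,\kappa+\varepsilon\}.$$

It is obtained by joining sufficiently fine mollifications of $h$ with a locally finite partition of unity in $\Omega$. We also use that the gradient of a real Lipschitz function vanishes almost everywhere on its zero set.

## 1. REGULAR POINTS AND NECESSARY CONDITIONS.

**Definition 1.** A point $x\in D$ is *regular* for $f$ if there is a continuous linear map $\Pi:Y\to\mathbb R^k$ with

$$\Pi(f(z)-f(x))=z-x+o(|z-x|).$$

A set $C\subset\mathbb R^k$ is *$(d,\varepsilon)$-flat* if there is a $d$-dimensional subspace $L$ such that $\operatorname{dist}(z-x,L)\le\varepsilon|z-x|$ for all $x,z\in C$. A set is *$d$-thin* if, for every $\varepsilon>0$, it is covered by countably many $(d,\varepsilon)$-flat sets.

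The closure of a $(d,\varepsilon)$-flat set is $(d,\varepsilon)$-flat. The $0$-thin sets are the countable ones, and every set is $k$-thin.

**Theorem 2.** *Let $f:D\to Y$ be Lipschitz and let $S$ be the set of its regular strongly proper optimums. Then:*

*2.1. $S$ is $d$-thin.*

*2.2. If $Y$ has the RNP, $S$ is negligible.*

**Proof.** For 2.1 we may suppose $d<k$. Then $Y''$ is separable, and so is $Y'$. Fix $\varepsilon>0$ and $x\in S$, with its map $\Pi$. Let $X$ be the norm closure of $N_x(f)-N_x(f)$. Its annihilator in $Y''$ meets $Y$ only in $0$, so $X$ has codimension at most $d$. Hence there are orthonormal vectors $\xi_1,\dots,\xi_{k-d}$ with $\xi_i\cdot\Pi\in X$. Let $L$ be their orthogonal complement.

Approximate $\xi_i\cdot\Pi$ in norm by $a_i-\bar a_i$, with $a_i,\bar a_i\in N_x(f)$, and put $a=\sum(a_i+\bar a_i)$. On $f(D)-f(x)$ we have $|a_i-\bar a_i|\le a_i+\bar a_i$. If the approximations are close enough, there is therefore an integer $n$ such that

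$$\operatorname{dist}(z-x,L)\le a(f(z)-f(x))+\tfrac\varepsilon2|z-x|\qquad(z\in D,\ |z-x|<1/n).$$

On replacing $\varepsilon/2$ by $\varepsilon$, we may take $a$ and $L$ in fixed countable dense sets. If $x,z\in S$ have the same triple $(a,L,n)$ and $|z-x|<1/n$, adding their two inequalities gives $\operatorname{dist}(z-x,L)\le\varepsilon|z-x|$. This proves 2.1.

For 2.2, let $\omega(x,u)$ be the oscillation of $(f(x+tu)-f(x))/t$ as $t\to0$ from both sides. It is Borel in $x$ and Lipschitz in $u$, so

$$B=\{x\in D:\ \min_{|u|=1}\omega(x,u)>0\}$$

is a Borel set. Suppose that $f$ had a derivative $v$ at $x\in S$ in a direction $u\ne0$. Every element of $N_x(f)$ would vanish at $v$, so $v=0$, whereas $\Pi v=u$. Thus $S\subset B$.

Let $\gamma$ be a Lipschitz curve. At almost every $t\in\gamma^{-1}(D)$, both $\gamma$ and $f\circ\gamma$ are differentiable, and then $f$ has a derivative at $\gamma(t)$ in the direction $\gamma'(t)$. Hence $\gamma'=0$ almost everywhere on $\gamma^{-1}(B)$, and $B$ is purely unrectifiable. ∎

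## 2. RIGID PERTURBATIONS.

In what follows, $P:Y\to\mathbb R^m$ denotes a continuous linear map with $P(Y_+)\subset\mathbb R^m_+$. It selects finitely many objectives.

**Definition 3.** A point $x\in D$ is a *$P$-nondegenerate optimum* of a Lipschitz map $f_0:D\to Y$ if:

3.1. $f_0(z)=f_0(x)+Df_0(x)(z-x)+O(|z-x|^2)$, and $PDf_0(x)$ is injective.

3.2. For some $\lambda\in(0,\infty)^m$ we have $\lambda\cdot P(f_0(z)-f_0(x))\ge|z-x|^2$ for all $z\in D$.

A set $A\subset D$ is *idealizable* if for every $P$ there is a Lipschitz map $g:D\to\ker P$ with the following property. For every Lipschitz $f_0$ and every $\tau>0$, each $P$-nondegenerate optimum of $f_0$ belonging to $A$ is a strongly proper optimum of $f_0+\tau g$.

Conditions 3.1 and 3.2 are the usual rank and quadratic growth conditions. Such a point is a minimal solution for $f_0$. It is never strongly proper for $f_0$, since $N_x(f_0)$ annihilates the range of $Df_0(x)$.

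**Definition 4.** A *frame* consists of a closed subspace $Y_0\subset Y$ of finite codimension and a biorthogonal sequence $(b_n,b'_n)$ in $Y_0\times Y'$ such that

$$F=Y_0^\perp\oplus\operatorname{span}\{b'_n:n\ge1\}$$

separates the points of $Y$. Given a Lipschitz map $g:D\to Y_0$ and $x\in D$, put

$$\Delta_{y',\ell}(z)=y'(g(z)-g(x))-\ell\cdot(z-x)\qquad(y'\in F,\ \ell\in\mathbb R^k).$$

We say that $g$ is *rigid at $x$* if $(0,0)$ is the only pair $(\xi,w)\in\mathbb R^k\times Y_0$ satisfying

$$y'(w)=\ell\cdot\xi\quad\text{whenever}\quad\Delta_{y',\ell}(z)\ge-O(|z-x|^2)\text{ as }z\to x.\tag{4.1}$$

We regard $Y$ as a subspace of the algebraic dual $F^\#$. We put $Q_n\varphi=\varphi-\sum_{m\le n}\varphi(b'_m)b_m$ for $\varphi\in F^\#$, and $\|Q_n\|\ge1$ denotes the norm of this projection on $Y_0$.

**Proposition 5.** *Given $P$ and a countable set $F_0\subset Y'$, there is a frame with $Y_0\subset\ker P$ and $F_0\subset F$ for which the following holds. If $g$ is rigid at a $P$-nondegenerate optimum $x$ of $f_0$, then $x$ is a strongly proper optimum of $f_0+\tau g$ for all $\tau>0$.*

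**Proof.** Enlarge $F_0$ so that it separates points and contains the components of $P$. Write its elements as $a_n-\bar a_n$ with $a_n,\bar a_n\in Y'_+$, and put

$$q=\sum_n2^{-n}\frac{a_n+\bar a_n}{1+\|a_n+\bar a_n\|},\qquad F=\operatorname{span}(F_0\cup\{q\}),\qquad Y_0=\ker P\cap\ker q.$$

For each $y'\in F$ we have $y'+Cq\in Y'_+$ when $C$ is large. Apply Markushevich's biorthogonalization ([14], proof of Proposition 1.f.3) to $Y_0$ and the restrictions of the elements of $F$. It gives a frame with this space $F$.

Since $x$ is also nondegenerate for $f_0/\tau$, it suffices to treat $f=f_0+g$. Choose a linear map $\Pi:Y\to\mathbb R^k$ which factors through $P$ and satisfies $\Pi Df_0(x)=\mathrm{Id}$. Put

$$p=q-qDf_0(x)\Pi+C\,\lambda\cdot P.$$

Then $pg=0$. The first two terms, composed with $f_0$, have zero derivative at $x$. As $f_0$ is bounded, for large $C$ we get

$$p-q\in Y'_+,\qquad p(f(z)-f(x))\ge|z-x|^2\quad(z\in D).$$

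In particular $p\in N_x(f)$.

Let $v$ be annihilated by $N_x(f)$. If $\tilde y\in F$ satisfies $\tilde y(f(z)-f(x))\ge-O(|z-x|^2)$, then $\tilde y+C'p\in N_x(f)$ for large $C'$, and so $\tilde y(v)=0$. For $(y',\ell)$ as in (4.1), this applies to

$$\tilde y=y'-y'Df_0(x)\Pi-\ell\cdot\Pi,$$

because $\tilde y(f(z)-f(x))=\Delta_{y',\ell}(z)+O(|z-x|^2)$. Thus $\xi=\Pi v$ and $w=v-Df_0(x)\xi$ satisfy (4.1). Taking $y'\in Y_0^\perp$ and $\ell=0$ shows that $w\in Y_0$. Rigidity gives $\xi=0$ and $w=0$, whence $v=0$. ∎

## 3. SPACES WITHOUT THE RADON–NIKODÝM PROPERTY.

We first need several operators whose failures of representability cannot cancel one another.

**Lemma 6.** *Suppose that $Y$ fails the RNP, and let $r\ge2$. There are $\delta>0$, operators $T_1,\dots,T_r:L^1[0,1]\to Y$ and weak\* null sequences $(y'_{i,n})_n$, $i\le r$, such that:*

*6.1. For each $i$, $\limsup_n|T_i^*y'_{i,n}|\ge\delta$ on a set of positive measure.*

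*6.2. $\|T_j^*y'_{i,n}\|_\infty\le\delta/r$ for $j\ne i$ and all $n$.*

**Proof.** Let $T$ be a non-representable operator. Let $s_n$ be the lattice supremum in $L^\infty$ of the functions $|T^*y'|$, with $y'\in Y_n^\perp$ and $\|y'\|\le1$. The sequence $s_n$ decreases.

If $s_n\to0$ uniformly on a set $H$, then $T$ is compact on $L^1(H)$, hence representable there ([11], Chapter III). By Egorov's theorem, $s_n$ therefore cannot tend to zero almost everywhere. So $\inf s_n>\delta>0$ on a set $E$ of positive measure. For each $n$, choose finitely many of the above functionals with $\max|T^*y'|>\delta$ on $E$, outside a set of measure $2^{-n}$. Listing them all gives a weak\* null sequence $(y'_n)$ in the unit ball with $\limsup|T^*y'_n|\ge\delta$ almost everywhere on $E$.

Let $K$ be the image under $T$ of the probability densities supported in $E$. It is bounded and convex. Put $\varepsilon=\delta/(2r^3)$.

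*First case: $K$ has a non-empty relatively weakly open subset $W$ of diameter at most $\varepsilon$.* Take a density $h$ on $E$, functionals $u'_1,\dots,u'_s$ and $\eta>0$ such that $W$ contains all $y\in K$ with $\max_l|u'_l(y-Th)|<\eta$. Partition $E$ into finitely many sets $H_a$ of positive measure on which each $T^*u'_l$ has essential oscillation less than $\eta$. Put $\mu_a=\int_{H_a}h$. For arbitrary densities $h_a$ on $H_a$ we have $T(\sum\mu_ah_a)\in W$. Consequently

$$\sum_a\mu_a\operatorname*{ess\,osc}_{H_a}T^*y'\le\varepsilon\qquad(\|y'\|\le1).$$

The mean of $T^*y'_n$ on each $H_a$ tends to zero. After discarding finitely many terms, we thus have $\sum\mu_a\|T^*y'_n\|_{L^\infty(H_a)}\le2\varepsilon$. Hence the set

$$\beta_n=\{a:\ \|T^*y'_n\|_{L^\infty(H_a)}>\delta/r\}$$

has $\mu$-probability at most $r^{-2}$.

There are finitely many possible sets $\beta_n$. For each $a$ we can therefore choose one of them, $\beta(a)$, such that $\limsup|T^*y'_n|\ge\delta$ along $\{n:\beta_n=\beta(a)\}$ on a part of $H_a$ of positive measure. Draw $a_1,\dots,a_r$ independently with law $\mu$. The probability that $a_j\in\beta(a_i)$ for some $i\ne j$ is at most $r(r-1)/r^2<1$. Fix a draw for which this does not occur. Then the operators $T_ih=T(1_{H_{a_i}}h)$ and the subsequences with $\beta_n=\beta(a_i)$ satisfy 6.1 and 6.2.

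*Second case: there is no such $W$.* For each finite-dimensional subspace $X$, the points of $K$ at distance greater than $\varepsilon/8$ from $X$ are weakly dense in $K$. Otherwise some non-empty relatively open set would be covered by finitely many closed balls of radius $\varepsilon/4$. These balls are weakly closed, so one of them would contain a non-empty relatively open set, which is excluded. By Mazur's theorem, each $y\in K$ is thus a norm limit of convex combinations of such points, taken in any prescribed weak neighbourhood of $y$.

Keeping $\varepsilon$ fixed, redefine $\delta=\varepsilon/16$. We construct step functions $M_{1,n},\dots,M_{r,n}:[0,1]\to K$, constant for $n=0$, and select finitely many functionals at each step. At step $n$ only the function with index $i\equiv n\pmod r$ changes.

Let $X_n$ be the span of $Y_n$ and of the values of all the $M_{j,n-1}$. Refine the current partition into intervals of length at most $2^{-n}$. On each of them, $M_{i,n-1}$ has a constant value $y$. Define $M_{i,n}$ there as a step function whose mean is within $2^{-n}$ of $y$, and whose values $\bar y$ satisfy

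$$\operatorname{dist}(\bar y,X_n)>2\delta,\qquad|y'(\bar y-y)|\le2^{-n}\delta/r$$

for every previously selected $y'$. For each such $\bar y$, select a functional of norm one which vanishes on $X_n$ and exceeds $2\delta$ at $\bar y$.

The limit $T_jh=\lim_n\int hM_{j,n}$ exists when $h$ is the indicator of a partition interval, and hence for all $h\in L^1$. If $y'$ is selected at step $n$, then

$$\|T_j^*y'-y'M_{j,n}\|_\infty\le\delta/r\quad\text{for all }j,$$

and $y'M_{j,n}=0$ for $j\not\equiv n$. The functionals selected at the steps $n\equiv i$ therefore form a weak\* null sequence satisfying 6.1 and 6.2. ∎

**Theorem 7.** *If $Y$ fails the RNP, the whole set $D$ is idealizable.*

**Proof.** Fix $P$. Apply Lemma 6 with $r=2k$, and then Proposition 5 with $F_0=\{y'_{i,n}\}$. We shall construct a map which is rigid at every point.

Compose each $T_i$ with a bounded projection onto $Y_0$. Then add an operator $h\mapsto\sum_nb_n\int h\sigma_{i,n}$, where $\|\sigma_{i,n}\|_\infty\le2^{-n}/\|b_n\|$, chosen so that each $T_i^*b'_n$ becomes a simple function. These changes are compact, so they alter $T_j^*y'_{i,n}$ by a sequence tending to zero in norm.

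Fix finitely valued Borel representatives of the functions $T_i^*b'_n$. Let $\varphi_i(t)\in F^\#$ vanish on $Y_0^\perp$ and take the value $(T_i^*b'_n)(t)$ at $b'_n$. By Lusin's theorem there are compact sets $K_i$ of positive measure on which all the functions $\varphi_i(\cdot)(b'_n)$ are locally constant, and such that for every $t\in K_i$

$$\limsup_n|\varphi_i(t)(y'_{i,n})|\ge\delta,\qquad\limsup_n|\varphi_i(t)(y'_{j,n})|\le\delta/r\quad(j\ne i).$$

It follows that

$$\varphi_1(t_1),\dots,\varphi_r(t_r)\text{ are linearly independent modulo }Y\text{ whenever }t_i\in K_i.\tag{7.1}$$

Indeed, suppose $\sum c_j\varphi_j(t_j)\in Y$ and let $|c_i|$ be largest. Evaluation at $y'_{i,n}$ gives $\delta|c_i|\le(r-1)\delta|c_i|/r$, so $c_i=0$.

For $i\le k$, choose a density point $t$ of $K_{k+i}$ and put $\zeta_i=\varphi_{k+i}(t)$. Taking $T_{k+i}(1_H)/|H|$ for small relative neighbourhoods $H$ of $t$ in $K_{k+i}$, we obtain a bounded sequence $y_{i,n}\in Y_0$ with

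$$b'_m(y_{i,n})=\zeta_i(b'_m)\qquad(m\le n).$$

Let $I$ be a bounded open interval with $D\subset I^k$. The rational translates of $K_i$ cover almost all of $I$. Hence there are disjoint compact sets $K_{i,n}\subset I\cap(K_i+s_{i,n})$, $n\ge1$, whose union has full measure in $I$. Write $K_{i,n}^t=K_{i,n}\cap(-\infty,t]$ and define

$$\Gamma_i(t)=\sum_n\Big(|K_{i,n}^t|\,y_{i,n}+\|Q_n\|^{-1}Q_nT_i1_{K_{i,n}^t-s_{i,n}}\Big),\qquad g(x)=\sum_{i=1}^k\Gamma_i(x_i).$$

These maps take values in $Y_0$, and they are Lipschitz because the $K_{i,n}$ are disjoint. For $y'\in F$, the derivative of $y'\Gamma_i$ is almost everywhere $\psi_i(t)(y')$, where

$$\psi_i(t)=\begin{cases}y_{i,n}+\|Q_n\|^{-1}Q_n\varphi_i(t-s_{i,n})&\text{if }t\in K_{i,n},\\ \zeta_i&\text{if }t\notin\bigcup_nK_{i,n}.\end{cases}$$

The function $\psi_i(\cdot)(b'_m)$ equals $\zeta_i(b'_m)$ outside the finitely many disjoint compact sets $K_{i,n}$ with $n<m$, and it is locally constant on each of them. So, for fixed $t$ and $y'\in F$, the following holds for all $s$ near $t$. The number $\psi_i(s)(y')$ equals $\psi_i(t)(y')$ if $s$ and $t$ belong to the same $K_{i,n}$, and it equals $\zeta_i(y')$ otherwise.

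Let $x\in D$ and let $(\xi,w)$ satisfy (4.1). If $\psi_i(x_i)(y')=\zeta_i(y')=\ell_i$ for every $i$, then $\Delta_{y',\ell}$ vanishes near $x$, and so $y'(w)=\ell\cdot\xi$. The linear form $y'(w)-\ell\cdot\xi$ on $F\times\mathbb R^k$ is therefore a combination of the forms $\psi_i(x_i)(y')-\ell_i$ and $\zeta_i(y')-\ell_i$. This means that

$$w=\sum_i\big(\alpha_i\psi_i(x_i)+\beta_i\zeta_i\big),\qquad\xi_i=\alpha_i+\beta_i.$$

We may take $\alpha_i=0$ when $x_i$ belongs to no $K_{i,n}$. For the other indices, $\psi_i(x_i)$ is, modulo $Y$, a non-zero multiple of some $\varphi_i(t_i)$ with $t_i\in K_i$. By (7.1) all the coefficients vanish, so $g$ is rigid at $x$. ∎

## 4. NEGLIGIBLE THIN SETS.

In this section $A\subset D$ is negligible. The statement of the next lemma is due to Máthé (see [15], Remark 1.7). The proof below adapts Martin's measure game. We recall that Máthé's argument also rests on determinacy, and we claim no originality for this lemma.

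**Lemma 8.** *For all $\Lambda,\eta>0$ there is an open set $G\supset A$ such that $|\{t:(t,\phi(t))\in G\}|\le\eta$ for every $\Lambda$-Lipschitz map $\phi:\mathbb R\to\mathbb R^{k-1}$.*

**Proof.** We may assume that $A$ is a purely unrectifiable Borel subset of $(0,1)^k$. Put $u_n=4^{-n}\eta/2$ and fix a finite $u_n$-net in $[0,1]^{k-1}$ for each $n\ge0$. A *position of level $n$* is a quadruple $(I,p,q,a)$ such that:

- $I\subset[0,1]$ is a closed dyadic interval of length $2^{-n}$;
- $p,q$ belong to the $n$-th net and $|p-q|\le\Lambda2^{-n}+2u_n$;
- $a\in[0,2^{-n}]$ is an integer multiple of $u_n$.

The first player opens with a position of level $0$ having $a>0$. From a position $(I,p,q,a)$ of level $n$, he proposes positions $(I_i,p_i,q_i,a_i)$, $i=0,1$, of level $n+1$ on the left and right halves of $I$, subject to

$$q_0=p_1,\qquad|p_0-p|\le2u_n,\qquad|q_1-q|\le2u_n,\qquad a_0+a_1\ge a.$$

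The second player chooses one of them with $a_i>0$. In an infinite play the points $(\min I,p)$ converge, at the uniform rate $O(2^{-n})$, to an *outcome*. The first player wins if the play is infinite and its outcome is in $A$. The outcome depends continuously on the play, so by Borel determinacy [16] one of the players has a winning strategy.

Suppose that the first player has one. At each level, the intervals which can be reached against it have total length at least the opening value of $a$. Hence the set $\Sigma\subset A$ of its outcomes has a first projection of positive measure, and $\mathcal H^1(\Sigma)>0$.

Consider the positions proposed by this strategy at level $n$, together with those proposed earlier with $a=0$. Their intervals partition $[0,1]$. Join their points $(\min I,p)$ and $(\max I,q)$ from left to right. The two points over an endpoint created at level $m$ are at distance at most $6u_m$. The resulting polygon thus has length at most $1+\Lambda+5\sum2^mu_m<\infty$, and it passes within $O(2^{-n})$ of every point of $\Sigma$. By the Arzelà–Ascoli theorem, $\Sigma$ lies on a Lipschitz curve. This is a contradiction.

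So the second player has a winning strategy. There are finitely many choices at each move, so the outcomes compatible with it form a compact set $\Sigma$ disjoint from $A$. Put $G=(0,1)^k\setminus\Sigma$. If the conclusion fails for some $\phi$, there is a compact set $H$ with $|H|>\eta$ over which the graph of $\phi$ lies in $G$. By truncation, assume that $\phi$ takes values in $[0,1]^{k-1}$.

Let the first player use net points nearest to $\phi(\min I)$ and $\phi(\max I)$, together with

$$a=u_n\max\{0,\lfloor|H\cap I|/u_n\rfloor-1\}.$$

The opening value is positive. The moves are legal, since $a_0+a_1\ge|H\cap I|-4u_{n+1}\ge a$ when $a>0$. Every chosen interval meets $H$, so the outcome is $(t,\phi(t))$ for some $t\in H$. It lies both in $G$ and in $\Sigma$, which is absurd. ∎

The next lemma flattens a map near $A$. Approximations of this kind also appear in [2] and [6].

**Lemma 9.** *Put $c=2+2\sqrt k$. Let $h$ be a $\kappa$-Lipschitz map from $\mathbb R^k$ to a Banach space, let $\Omega$ be bounded and open, and let $\varepsilon>0$. There is a $c\kappa$-Lipschitz map $h^\flat$, equal to $h$ off $\Omega$, with $\|h^\flat-h\|\le\varepsilon$, and an open set $\Omega^\flat$ with $A\cap\Omega\subset\Omega^\flat\subset\Omega$ on which $h^\flat$ is smooth and $\|Dh^\flat\|\le\varepsilon$.*

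**Proof.** Lemma 8 says that $A$ has width zero, in the sense of [15], for every cone around a coordinate vector $e_i$. For a set $E$ with this property, Lemma 2.4 of [15] states the following. Given $\delta>0$ and a continuous $\omega\ge0$ which is positive on $E$, there are a $(1+\delta)$-Lipschitz function $u_i$ with $0\le u_i\le\omega$, and an open set $H_i$ with $E\subset H_i\subset\{\omega>0\}$, such that $|\nabla u_i-e_i|\le\delta$ almost everywhere on $H_i$.

Take $E=A\cap\Omega$, $\delta<1$ and $\omega=\delta\operatorname{dist}(\cdot,\mathbb R^k\setminus\Omega)$. Put $u=(u_1,\dots,u_k)$ and $\Omega^\flat=\bigcap H_i$. The map $h\circ(\mathrm{Id}-u)$ is $(1+2\sqrt k)\kappa$-Lipschitz, equals $h$ off $\Omega$, and is locally $\sqrt k\,\delta\kappa$-Lipschitz in $\Omega^\flat$. It tends uniformly to $h$ as $\delta\to0$. Choose $\delta$ small and smooth this map in $\Omega^\flat$. ∎

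**Lemma 10.** *Let $C_1,C_2,\dots$ be closed sets covering $A$, let $X$ be a Banach space and let $\kappa>0$. For each $j$ and each bounded open set $\Omega$, let $h_{j,\Omega}:\mathbb R^k\to X$ be $\kappa$-Lipschitz, zero off $\Omega$, and bounded by $2^{-j}$. Then there is a $(c+1)\kappa$-Lipschitz map $h:\mathbb R^k\to X$, zero off $D$, with the following property. If $x\in A$ and $j$ is the first index with $x\in C_j$, there are a bounded open set $\Omega\ni x$ and a smooth map $\sigma:\Omega\to X$ such that*

$$\|D\sigma\|\le\kappa,\qquad h=h_{j,\Omega}+\sigma\ \text{ on }\Omega\cap C_j.$$

**Proof.** Put $\Omega_1=D$. Given $\Omega_j$, apply Lemma 9 to $h_{j,\Omega_j}$ in the open set $\Omega_j\setminus C_j$, with $\varepsilon=2^{-j}\kappa$. Call the resulting map $h_j$ and the resulting open set $\Omega_{j+1}$. The series $h=\sum h_j$ converges uniformly.

Compose a partial sum with a functional of norm one. At a point of $D$, let $j$ be the last index in that sum for which the point belongs to $\Omega_j$. The earlier terms have gradients of total size at most $\kappa$. Almost everywhere, the $j$-th term has gradient at most $c\kappa$ and the later terms have gradient zero. This gives the Lipschitz bound.

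If $j$ is the first index for $x\in A$, then $x\in\Omega_j$ by induction. On $C_j$ we have $h_j=h_{j,\Omega_j}$ and $h_i=0$ for $i>j$. Take $\Omega=\Omega_j$ and $\sigma=\sum_{i<j}h_i$. ∎

**Lemma 11.** *Fix a frame. Let $Z:\mathbb R^k\to Y_0^{\perp\perp}\subset Y''$ and $Z_n:\mathbb R^k\to Y_0$ be linear maps with $\|Z_n\|\le1$ and $b'_m(Z_n\xi)=(Z\xi)(b'_m)$ for $m\le n$. For every bounded open set $\Omega$ there is a $(2c+5)$-Lipschitz map $G:\mathbb R^k\to Y_0$, zero off $\Omega$ and of arbitrarily small supremum norm, with the following property. For each $x\in A\cap\Omega$ there is a linear map $R_x:\mathbb R^k\to Y_0$, with $\|R_x\|\le2$, such that every function $y'G$, $y'\in F$, is smooth near $x$ and has derivative $\xi\mapsto(Z\xi+R_x\xi)(y')$ at $x$.*

**Proof.** Let $0<\varepsilon<1$, $Z_0=0$ and $\Omega_0=\Omega$. Apply Lemma 9 to the identity in $\Omega_{n-1}$, with tolerance $2^{-n}\varepsilon$. Call the resulting open set $\Omega_n$, and put

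$$u_n=\mathrm{Id}-\mathrm{Id}^\flat,\qquad G=\sum_{n\ge1}(Z_n-Z_{n-1})u_n.$$

Then $\|G\|\le2\varepsilon$. In $\Omega_p$, the derivative of the sum of the first $p$ terms is within $2$ of $Z_p$. The next term is $2(1+c)$-Lipschitz, and the remaining terms vanish off $\Omega_{p+1}$. The Lipschitz bound follows as in Lemma 10.

Each $y'\in F$ annihilates all but finitely many terms. Hence $y'G$ is smooth in some $\Omega_p\supset A\cap\Omega$, and its derivative is as stated, with

$$R_x=\sum_n(Z_n-Z_{n-1})(Du_n(x)-\mathrm{Id}).\qquad∎$$

**Theorem 12.** *Every negligible $d$-thin set $A\subset D$ is idealizable.*

**Proof.** Fix $P$. We shall construct a map which is rigid at all points of $A$. The space $Y''/Y$ will take care of $d$ directions, and thinness will take care of the others. When $d=0$, all the maps to or from $\mathbb R^d$ below are zero.

*Linear data.* Choose a linear map $Z:\mathbb R^d\to Y''$ which is injective modulo $Y$. The map $y+Z\eta\mapsto\eta$ is continuous on $Y\oplus Z(\mathbb R^d)$. By the theorems of Hahn–Banach and Helly, there are uniformly bounded operators $S_l:Y\to\mathbb R^d$ which vanish on $Y_l$ and satisfy $S_l''Z=\mathrm{Id}$. In particular $S_l\to0$ pointwise. Take the frame of Proposition 5, with the components of all the $S_l$ in $F_0$.

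Compose $Z$ with the second adjoint of a bounded projection onto $Y_0$. This changes it by a $Y$-valued map. Then multiply it by a small constant $\rho>0$. We obtain

$$Z:\mathbb R^d\to Y_0^{\perp\perp},\qquad\|Z\|\le1,\qquad S_l''Z\to\rho\,\mathrm{Id}.$$

If $\rho$ is small enough, Helly's theorem also gives linear maps $Z_n:\mathbb R^d\to Y_0$ of norm at most one which agree with $Z$ on $b'_1,\dots,b'_n$.

For integers $m_n$ with $m_{n+1}>m_n+k$, define $E_n:\mathbb R^k\to Y_0$ and $E'_n:Y\to\mathbb R^k$ by

$$E_n\eta=\sum_{i=1}^k\eta_ib_{m_n+i},\qquad E'_n=(b'_{m_n+i})_{i=1}^k.$$

We choose these integers, and a subsequence of $(S_l)$ denoted in the same way, so that

$$\sum_n\|S_lE_n\|\,\|E'_n\|\le1/l.\tag{12.1}$$

Indeed, once $m_1,\dots,m_l$ are chosen, pointwise convergence provides an operator $S_l$ for which the first $l$ terms are small. Its components are in $F$, so the other terms vanish if $m_{l+1}$ is large.

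Finally, choose positive numbers $\tau_n,\alpha_n,\varepsilon_n$ with

$$\tau_{n+1}\le\tau_n/4,\qquad\tau_n\|Q_{m_n}\|\le2^{-n},\qquad\alpha_n=n\|E'_n\|/\tau_n,\qquad\alpha_n\|E_n\|\varepsilon_n\le2^{-n}.$$

*The pieces.* For each $n$, cover $A$ by closed $(d,\varepsilon_n)$-flat sets $C_{n,j}$, $j\ge1$. For $s=(j_1,\dots,j_n)$ put $C_s=\bigcap_{l\le n}C_{l,j_l}$. Let $L_s$ be the subspace which witnesses the flatness of $C_{n,j_n}$, let $\pi_s$ be the orthogonal projection onto it, and let $\pi_s^\perp=\mathrm{Id}-\pi_s$.

Enumerate the indices of length $n$ in order of non-decreasing sum. If $j_l(x)$ is the first $j$ with $x\in C_{l,j}$, then the first $s$ of length $n$ with $x\in C_s$ is $(j_1(x),\dots,j_n(x))$.

We define recursively linear maps $M_s:\mathbb R^k\to\mathbb R^d$, of norm at most one, such that $J_s=\sum_{l\le n}\tau_lM_{(j_1,\dots,j_l)}$ satisfies

$$|J_s\eta|\ge\tau_n|\eta|\qquad(\eta\in L_s).\tag{12.2}$$

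To do so, write the restriction to $L_s$ of the sum of the first $n-1$ terms in polar form $UH$, where $H$ is positive semidefinite and $U:L_s\to\mathbb R^d$ is an isometry. Take $M_s=U\pi_s$. Then $J_s=U(H+\tau_n\mathrm{Id})$ on $L_s$, which gives (12.2).

*The perturbation.* By flatness and Kirszbraun's theorem, the restriction of $\pi_s^\perp$ to $C_s$ has an $\varepsilon_n$-Lipschitz extension $\theta_s:\mathbb R^k\to\mathbb R^k$. For bounded open $\Omega$, put

$$h_{s,\Omega}=\tau_nQ_{m_n}G_{s,\Omega}+\alpha_nE_n(\theta_s-\theta_s^\flat).$$

Here $G_{s,\Omega}$ is given by Lemma 11 for the maps $ZM_s$ and $(Z_mM_s)_m$, and $\theta_s^\flat$ is given by Lemma 9 in $\Omega$. The map $h_{s,\Omega}$ takes values in $X_n=Q_{m_n}Y_0$, is $(3c+6)2^{-n}$-Lipschitz, and vanishes off $\Omega$. Its supremum norm can be made as small as Lemma 10 requires. Applied to the pieces of length $n$, that lemma gives a map $h_n:\mathbb R^k\to X_n$.

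Let $B_{n,j}$ be the union of $\mathbb R^k\setminus D$ and the first $j$ pieces of length $n$. Smoothing gives a $2$-Lipschitz function $\chi_{n,j}$, smooth off $B_{n,j}$, which lies between $\frac12\operatorname{dist}(\cdot,B_{n,j})$ and $2\operatorname{dist}(\cdot,B_{n,j})$. Put

$$\chi_n=\sum_j2^{-j}\chi_{n,j},\qquad\gamma_n=2^{-n}/\|b_{m_n}\|,\qquad g=\sum_n(h_n+\gamma_n\chi_nb_{m_n}).$$

The map $g$ is Lipschitz with values in $Y_0$. Each $y'\in F$ annihilates all but finitely many of its terms.

*Expansions at a point.* Fix $x\in A$. Write $C_n,\pi_n,M_n,J_n$ for the objects with index $(j_1(x),\dots,j_n(x))$, and put $C_0=\mathbb R^k$. The sets $C_n$ decrease, so the functions

$$\delta_n(z)=|z-x|^2+\operatorname{dist}(z,C_n)$$

increase with $n$.

Let $y'\in F$, and note that $y'Q_{m_n}\in F$. On $C_n$ we have $\theta_s=\pi_n^\perp$. By Lemmas 9, 10 and 11, the function $y'h_n$ therefore agrees on $C_n$, near $x$, with a smooth function. Both functions are Lipschitz near $x$, so they differ by $O(\operatorname{dist}(z,C_n))$. Computing the derivative of the smooth one gives

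$$y'(h_n(z)-h_n(x))=\big[(\tau_nZM_n+\alpha_nE_n\pi_n^\perp+V_n)(z-x)\big](y')+O(\delta_n(z)),\tag{12.3}$$

where, in the notation of those lemmas,

$$V_n=\tau_nQ_{m_n}R_x-\tau_n(\mathrm{Id}-Q_{m_n})Z_{m_n}M_n-\alpha_nE_nD\theta_s^\flat(x)+D\sigma(x).$$

The map $V_n$ takes values in $Y_0$, does not depend on $y'$, and has norm $O(2^{-n})$. If $y'$ vanishes on $X_n$, the linear term in (12.3) is zero.

Similarly, near $x$ the function $\chi_n$ is the sum of a smooth function and a function lying between two positive multiples of $\operatorname{dist}(\cdot,C_n)$. Let $r_n$ be the gradient of the smooth part at $x$, so that $|r_n|\le2$.

*Rigidity.* We claim that for every $n\ge0$ there is a pair $(y'_n,\ell_n)$ with

$$\Delta_{y'_n,\ell_n}(z)\ge\operatorname{dist}(z,C_n)-O(|z-x|^2).$$

For $n=0$ take the zero pair. For $n\ge1$ we have

$$b'_{m_n}g=\gamma_n\chi_n+\sum_{l<n}b'_{m_n}h_l,$$

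and by (12.3) the last sum is affine up to $O(\delta_{n-1})$. Subtracting the linear parts, adding a large multiple of the preceding pair and rescaling proves the claim.

Let $(\xi,w)$ satisfy (4.1). If $\Delta_{y',\ell}=O(\delta_n)$, then (4.1) applies both to $(y'_n,\ell_n)$ and to $(y',\ell)+C(y'_n,\ell_n)$ for large $C$. Hence $y'(w)=\ell\cdot\xi$. The expansions above provide such an $\ell$ and such an $n$ for every $y'\in F$. Put

$$J=\lim J_n,\qquad v=\sum_n\big(V_n\xi+\gamma_n(r_n\cdot\xi)b_{m_n}\big)\in Y_0.$$

We obtain

$$y'(w-v)=(ZJ\xi)(y')+\sum_n\alpha_n\,y'(E_n\pi_n^\perp\xi)\qquad(y'\in F).\tag{12.4}$$

Note that $\|J_n\|,\|J\|\le1$, and put $K=\|w-v\|+|\xi|$. Applying (12.4) to the components of $E'_n$ gives

$$\alpha_n|\pi_n^\perp\xi|\le K\|E'_n\|,\qquad\text{that is,}\qquad|\pi_n^\perp\xi|\le K\tau_n/n.$$

Applying it to the components of $S_l$ and using (12.1) then gives

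$$|S_l''ZJ\xi|\le|S_l(w-v)|+K/l\longrightarrow0.$$

Thus $J\xi=0$. Since $\|J-J_n\|\le\tau_n/3$, it follows from (12.2) that

$$0=|J\xi|\ge\tau_n|\pi_n\xi|-|\pi_n^\perp\xi|-\tfrac13\tau_n|\xi|\ge\tau_n\Big(\tfrac23|\xi|-\frac{2K}n\Big)$$

for every $n$. Therefore $\xi=0$. Then $v=0$, and (12.4) gives $w=0$. So $g$ is rigid at $x$, and Proposition 5 completes the proof. ∎

## 5. THE CLASSIFICATION.

**Theorem 13.** *Let $Y$ be a separable infinite-dimensional Banach space ordered by a closed normal cone, let $D\subset\mathbb R^k$ be non-empty, bounded and open, and let $d=\min\{k,\dim Y''/Y\}$. For an arbitrary set $A\subset D$, these conditions are equivalent:*

*13.1. There is a Lipschitz map $f:D\to Y$ for which every point of $A$ is a regular strongly proper optimum.*

*13.2. $A$ is idealizable.*

*13.3. Either $Y$ fails the RNP, or $A$ is negligible and $d$-thin.*

**Proof.** Theorem 2 shows that 13.1 implies 13.3. Theorems 7 and 12 show that 13.3 implies 13.2.

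Assume 13.2. Choose linearly independent $p_0,\dots,p_k\in Y'_+$ and vectors $y_0,\dots,y_k$ biorthogonal to them. Let $a_0,\dots,a_k$ be the vertices of a simplex containing $D$ in its interior. Put

$$P=(p_0,\dots,p_k),\qquad f_0(z)=\sum_i|z-a_i|^2y_i.$$

Every $x\in D$ satisfies 3.1. It also satisfies 3.2, with equality, when $\lambda$ consists of its barycentric coordinates. Take $g$ as in Definition 3. All points of $A$ are strongly proper optimums of $f=f_0+g$, and they are regular because $Pf=Pf_0$. ∎

If $\dim Y''/Y$ is finite, then $Y''$ is a separable dual space, so $Y$ has the RNP. Theorem 13 thus gives the table in the introduction.

**Corollary 14.** *Under the assumptions of Theorem 13, let $S(f)$ denote the set of regular strongly proper optimums of a Lipschitz map $f:D\to Y$.*

*14.1. The maximum over $f$ of the Hausdorff dimension of $S(f)$ is $\min\{k,\dim Y''/Y\}$.*

*14.2. $Y$ is reflexive if and only if every $S(f)$ is countable.*

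*14.3. $Y$ has the RNP if and only if every $S(f)$ is Lebesgue null. If $Y$ fails the RNP, then $S(f)=D$ for some $f$.*

**Proof.** A $(d,\frac12)$-flat set is bi-Lipschitz equivalent to a subset of $\mathbb R^d$, which gives the upper bound in 14.1. Suppose $d\ge1$, and let $N\subset[0,1]$ be a Borel null set of Hausdorff dimension one. The set $N^d\times\{0\}\subset\mathbb R^k$ is $d$-thin and has dimension $d$. It is purely unrectifiable, because each coordinate of a Lipschitz curve has derivative zero almost everywhere on the preimage of a null set. Applying Theorem 13 to a similar copy of it inside $D$ proves 14.1 and 14.2. Negligible sets are Lebesgue null by Fubini's theorem, and 14.3 follows. ∎

**Corollary 15.** *Let $Y$ be as in Theorem 13. It fails the RNP if and only if there is a compact convex set $K\subset Y$ such that the program $\operatorname{Min}y$, $y\in K$, has a non-constant Lipschitz path of strongly proper optimums. In that case, for every $k$, one can choose $K$ so that these optimums include a bi-Lipschitz copy of $[0,1]^k$.*

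**Proof.** Wherever such a path is differentiable at an interior parameter, its derivative is annihilated by a separating set of functionals, and so is zero. If $Y$ has the RNP, the path is therefore constant.

If $Y$ fails the RNP, take $A=D\supset[0,1]^k$ and the map $f$ constructed in the proof of Theorem 13. It is bi-Lipschitz, since $x$ is an affine function of $Pf(x)$. The closed convex hull $K$ of $f(D)$ is compact, and each element of $N_x(f)$ attains its minimum on $K$ at $f(x)$. ∎

**Remark 16.** For each $k$, Theorem 13 gives exactly $k+2$ classes of sets. With the usual cones, we obtain the countable sets in $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, the negligible sets in $\ell^1$, and all sets in $c_0$, $L^1[0,1]$ and $C[0,1]$. The intermediate classes occur in finite powers of the James space.

Neither regularity nor the Lipschitz condition can be dropped from Theorem 2. For a constant objective, every point is strongly proper. In $L^2[0,1]$ with the cone $\{0\}$, consider the Hölder map $f(t)=1_{[0,t]}$ on $(0,1)$. Every point is regular, with $\Pi$ equal to integration. Every point is also strongly proper, since $N_t(f)$ contains all functions which are non-positive on $[0,t]$ and non-negative on $[t,1]$.

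Finally, we do not assert that the perturbations preserve convexity of the objective with respect to $Y_+$. The convex programs of Corollary 15 are obtained by passing to the convex hull of the image.
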